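# Sharp Filter Limits and Error Bounds for Performance Recovery in High Gain Dynamic Surface Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic surface control (DSC) replaces the derivatives in backstepping by first order filters. The existing contraction bound for DSC with a disturbance observer presupposes bounded derivatives of the virtual controls, although these are closed loop signals. We remove this hypothesis for plants of order $n\ge3$, with a common filter parameter $\mu\le1$ and a common, sufficiently large, linear gain $k$. For smooth strict feedback plants and smooth bounded signals, we show that the threshold for local performance recovery is $\mu k=\tan^2\frac{\pi}{2(n-1)}$. For globally Lipschitz plants with constant input coefficients and rate bounded signals, we find a second limit. With $\mu k$ a fixed distance below the threshold, global contraction holds over the whole class if $\mu^{n-4}k^{n-2}$ is large and fails if it is small, which can happen only for $n\ge5$. In the contracting case, the worst steady state tracking error has exact order $(\mu+\epsilon)/k+\mu^{5-n}k^{2-n}$, where $1/\epsilon$ is an arbitrary observer gain.

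## I. Introduction

A backstepping controller differentiates its virtual controls repeatedly, and its expression grows quickly with the order of the plant [1]. Dynamic surface control avoids these derivatives by filtering each virtual control [2]. The designer must then match the filter parameter $\mu$ to the control gain $k$.

Several sufficient conditions for this choice are known. Suitable gains and filter constants exist semi-globally [2], and globally for Lipschitz plants [3]. Given values can be certified by linear matrix inequalities [4]. Singular perturbation arguments treat DSC [5] and command filtered backstepping [6] with sufficiently fast filters, and [7] treats filtered derivatives in linear feedback.

The closest work is that of Rayguru and Kar [8], who add a disturbance observer of gain $1/\epsilon$. Their main result, Theorem 2, bounds the steady state deviation from backstepping by a multiple of $\max(c_1,c_3)\max(\mu,\epsilon)/k$. Here $c_1$ bounds the disturbance rate, and $c_3$ is an assumed bound on the rate of the virtual controls. It is left open whether $c_3$ is finite and how it depends on $k$ and $\mu$. Contraction theorems for two time scale systems [9], [10] do not settle this. The estimates of [10], for instance, need Lipschitz constants that are uniform in the small parameter, whereas the virtual controls contain powers of $1/\mu$ when $n\ge3$. Other controllers attain global accuracy through barrier functions or adaptive gains [11], [12]. Our subject is the unmodified law of [8], with the linear tuning functions recommended there.

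For large $k$ we obtain two results.

- Theorem 1 concerns general smooth plants. If the signals and their derivatives are bounded and $\mu k$ lies in a compact subset of $(0,\gamma_n)$, where
$$\gamma_n=\tan^2\frac{\pi}{2(n-1)},$$
the bound $C(\mu+\epsilon)/k$ holds locally without any hypothesis on $c_3$. If $\mu k$ exceeds $\gamma_n$ by a fixed margin, every trajectory obeying fixed a priori bounds has an unstable linearization.
- Theorem 2, the main result, concerns globally Lipschitz plants with constant input coefficients. It gives global contraction and a tracking bound for rate bounded signals, together with a matching lower bound. It also shows that for $n\ge5$ the filters can be too fast, and it locates this limit up to a constant factor.

To our knowledge, the two limits and the exact error order are new. The tools are classical: high gain scaling, asymptotic expansions and Chetaev functions [13], and parametric excitation as in vibrational control [14].

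We write $|\cdot|$ for the Euclidean norm, $\imath=\sqrt{-1}$, $r_+=\max(r,0)$, $m=n-1$ and $\gamma=\mu k$. The letter $C$ denotes positive constants that may change from line to line and do not depend on $k,\mu,\epsilon$.

### A. Prerequisites

Contraction theory studies the convergence of trajectories to one another [15]. We use the following form of the property.

*Definition 1:* A system is globally contracting with rate $\lambda>0$ if there is $K$ such that any two solutions satisfy
$$|X(t)-\bar X(t)|\le Ke^{-\lambda(t-t_0)}|X(t_0)-\bar X(t_0)|,\qquad t\ge t_0.$$

An exponentially growing solution of the variational equation rules this property out. On an interval $[t_0,T]$ we use the norm
$$\|v\|=\sup_{t_0\le t\le T}e^{-\lambda(T-t)}|v(t)|.$$

*Lemma 1:* Let $\lambda\ge0$, and let $G$ be a proper scalar rational function of degree at most $N$ with no pole in $\operatorname{Re}s\ge-\lambda$. Its zero state response satisfies
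$$\|Gv\|\le(2N+1)\sup_{\operatorname{Re}s\ge-\lambda}|G(s)|\;\|v\|.$$

Indeed, the impulse response of a stable strictly proper system has $L^1$ norm at most twice the sum of its Hankel singular values [16, Ch. 4]. For the strictly proper part of $G(s-\lambda)$, each of these values is at most the supremum above, and so is $|G(\infty)|$.

*Lemma 2 (Perron–Frobenius [17, Ch. 8]):* The spectral radius of an irreducible nonnegative matrix is an eigenvalue, and it is the only one with a positive eigenvector. It increases strictly when an entry increases.

## II. System Description

Let $n\ge3$ and consider
$$\dot x_i=f_i(x_1,\dots,x_i)+b_i(x_1,\dots,x_i)x_{i+1}+d_i,\qquad 1\le i\le n,\tag{1}$$
with $x_{n+1}=u$. The functions $f_i$ and $b_i>0$, the disturbance $d(t)$ and the reference $x_d(t)$ for $x_1$ are smooth. Theorem 1 uses the first assumption below, and Theorem 2 uses the other two.

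*Assumption 1:* The signals $x_d$ and $d$, and each of their derivatives, are bounded on $\mathbb R$.

*Assumption 2:* The $b_i$ are constant, and $|\partial f_i/\partial x_j|\le L$ everywhere.

*Assumption 3:* For $t\ge0$, each of $|\dot x_d|$, $|\ddot x_d|$, $|\dot d_i|$ is at most $c$.

### A. Backstepping Design

Without disturbances, backstepping with gain $k$ produces the error system
$$\dot z_i=-kz_i-b_{i-1}z_{i-1}+b_iz_{i+1},\qquad z_0=z_{n+1}=0.\tag{2}$$
The coupling is skew symmetric, so $|z(t)|=e^{-kt}|z(0)|$. The steady state deviation of DSC from backstepping is therefore the steady state size of the DSC errors.

## III. Dynamic Surface Control

Put $a_1=x_d$ and $z_i=x_i-a_i$. For $0<\mu\le1$, the law of [8] with linear tuning functions is
$$
\begin{aligned}
b_i\alpha_{i+1}&=\dot a_i-kz_i-b_{i-1}z_{i-1}-f_i-\hat d_i, &&1\le i\le n,\\
\mu\dot a_i&=\alpha_i-a_i, &&2\le i\le n,
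\end{aligned}\tag{3}
$$
with $u=\alpha_{n+1}$. We write $\alpha=(\alpha_2,\dots,\alpha_n)$ for the virtual controls.

### A. Disturbance Observer

Let $\hat d_i=\xi_i+x_i/\epsilon$, where $\epsilon\dot\xi_i=-\hat d_i-f_i-b_ix_{i+1}$. The error $e=d-\hat d$ satisfies
$$\epsilon\dot{\hat d}=e,\qquad \epsilon\dot e=-e+\epsilon\dot d.\tag{4}$$
These equations do not involve the other states. We therefore treat $\hat d$ and $e$ as inputs to the rest of the loop.

## IV. Problem Description

The closed loop has the state $X=(x_1,\dots,x_m,a_2,\dots,a_n,z_n)$. For $1\le i\le m$ it reads
$$
\begin{aligned}
\dot x_i&=f_i+b_ix_{i+1}+d_i,\\
b_i(\mu\dot a_{i+1}+a_{i+1})&=\dot a_i-kz_i-b_{i-1}z_{i-1}-f_i-\hat d_i,\\
\dot z_n&=-kz_n-b_mz_m+e_n.
\end{aligned}\tag{5}
$$
Set $a_{n+1}=0$. Given the second line, the other two are equivalent to
$$\dot z_i=-kz_i-b_{i-1}z_{i-1}+b_iz_{i+1}-\mu b_i\dot a_{i+1}+e_i,\qquad1\le i\le n.\tag{6}$$
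We ask for which parameters (5) is stable, and how large its errors are.

The linear part of the problem is seen most easily for constant $b_i$. Let $\beta_i=b_1\cdots b_{i-1}$, with $\beta_1=1$. Use $kt$ as time, multiply $x_i,a_i$ by $\beta_ik^{1-i}$, and multiply $f_i,d_i,\hat d_i$ by $\beta_ik^{-i}$. Finally subtract $x_d$ from $x_1$ and $a_1$. Keeping the same letters, we obtain the *normalized system*
$$
\begin{aligned}
\dot x_i&=x_{i+1}+g_i+e_i,\\
\gamma\dot a_{i+1}+a_{i+1}&=\dot a_i-z_i-\sigma_iz_{i-1}-g_i,\\
\dot z_n&=-z_n-\sigma_nz_m+e_n.
\end{aligned}\tag{7}
$$
Here $a_1=0$, $\sigma_1=0$ and $g_1=f_1+\hat d_1-\dot x_d$. For $i\ge2$, $\sigma_i=b_{i-1}^2/k^2$ and $g_i=f_i+\hat d_i$. The tracking error is now $x_1=z_1$.

Regard (7) as a linear system with inputs $g$ and $e$. With $F=1/(1+\gamma s)$ and $D=sF$, the filter equations give
$$a_{i+1}=-F\sum_{j\le i}D^{i-j}(z_j+\sigma_jz_{j-1}+g_j).\tag{8}$$
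Substitution in the normalized form of (6) yields
$$P(s)z=e+\gamma\mathcal Dg,\qquad P=(s+1)I-S+\Sigma-\gamma\mathcal D(I+\Sigma).\tag{9}$$
The nonzero entries of these $n\times n$ matrices are $S_{i,i+1}=1$, $\Sigma_{i,i-1}=\sigma_i$, and $\mathcal D_{ij}=D^{i-j+1}$ for $j\le i\le m$. A number $s\ne-1/\gamma$ is an eigenvalue of (7) exactly when $\det P(s)=0$.

*Lemma 3:* Let $\Sigma=0$. Then (7) is Hurwitz for $0<\gamma<\gamma_n$, and it has an eigenvalue with positive real part for $\gamma>\gamma_n$.

**Proof:** Let $M$ be the $m\times m$ matrix with $M_{i,i+1}=1$, $M_{ij}=\gamma$ for $j<i$, and zeros elsewhere. The last row of $P$ is $(0,\dots,0,s+1)$. Conjugate the leading block by $\operatorname{diag}(D^i)$ and use $s+1-\gamma D=D(\gamma s+1+1/s)$. This gives
$$\det P=(s+1)F^m\prod_{w\in\operatorname{spec}M}\big(\gamma s^2+(1-w)s+1\big).\tag{10}$$
The real parts of $s$ and $\gamma s+1/s$ have the same sign. Hence the roots belonging to $w$ have real parts with the sign of $\operatorname{Re}w-1$. By Lemma 2, it suffices to show that the spectral radius $\varrho(M)$ equals $1$ at $\gamma=\gamma_n$.

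Put $y_i=\operatorname{Re}(1+\imath\sqrt\gamma)^{i-1}$. Summing a geometric series gives
$$y_{i+1}+\gamma\sum_{j<i}y_j=y_i.$$
At $\gamma=\gamma_n$ the argument of $1+\imath\sqrt\gamma$ is $\pi/(2m)$, so $y_1,\dots,y_m>0$ and $y_{m+1}=0$. Thus $My=y$ with $y$ positive, and $\varrho(M)=1$. $\diamond$

### A. Performance Recovery for Smooth Plants

The threshold of Lemma 3 persists for arbitrary smooth $f_i$ and state dependent $b_i$.

**Theorem 1:** Consider the closed loop (5).

**(a)** Let Assumption 1 hold, let $\hat d$ be the solution of (4) that is bounded on $\mathbb R$, and let $J\subset(0,\gamma_n)$ be compact. There are $k_0,C$ such that, for $k\ge k_0$, $\mu k\in J$ and every $\epsilon>0$, there is a locally exponentially stable solution on $t\ge0$ with
$$|z|\le C\frac{\mu+\epsilon}{k},\qquad \max_{2\le i\le n}|\alpha_i-a_i|\le C\mu,\qquad |x|+|a|+|\alpha|\le C.$$

**(b)** Let $\underline\gamma>\gamma_n$ and $R>0$. There is $k_0$ such that, for $k\ge k_0$, $\mu k\ge\underline\gamma$ and every $\epsilon>0$, the variational equation has an exponentially growing solution along every trajectory with $|x|,|a|,|\alpha|,|d|\le R$ on $t\ge0$. Under Assumption 2 this holds along every trajectory, bounded or not.

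**Proof:** *Step 1: the variational equation.* Consider a trajectory with the bounds in (b). Along it, $\beta_i$, $1/\beta_i$ and $\dot\beta_i$ are bounded independently of $k,\mu,\epsilon$. The variation of the filter equation is
$$b_i(\mu\,\delta\dot a_{i+1}+\delta a_{i+1})=\delta\dot a_i-k\,\delta z_i+O\Big(\sum_{j\le i}(|\delta x_j|+|\delta a_j|)\Big).$$
Put $h=\gamma^{-1/2}$, which is bounded in both parts of the theorem, and $\Omega=hk=\sqrt{k/\mu}\ge\sqrt k$. Define
$$p_i=\beta_i\Omega^{1-i}\delta x_i,\qquad q_i=\beta_i\Omega^{1-i}\delta a_i,\qquad r=p_n-q_n,$$
so that $q_1=0$. In the time $\Omega t$, the variational equation becomes
$$p_i'=p_{i+1},\qquad q_{i+1}'+hq_{i+1}=hq_i'-p_i+q_i,\qquad r'=-r/h,$$
up to linear terms with coefficients $O(1/\Omega+1/k)$. Let $Y=(p_1,\dots,p_m,q_2,\dots,q_n)$ and solve successively for the $q_i'$. Then
$$
\begin{aligned}
Y'&=B_hY+\mathbf e_mr+O(k^{-1/2})|(Y,r)|,\\
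r'&=-r/h+O(k^{-1/2})|(Y,r)|,
\end{aligned}\tag{11}
$$
where $\mathbf e_m$ is the $m$th unit vector and $B_h$ is polynomial in $h$. For $h>0$, the unperturbed part is a rescaling of (7) with $\Sigma=0$ and zero inputs. Under Assumption 2, (11) holds without any bound on the trajectory.

*Step 2: proof of (b).* By (10), for $0<h\le\underline\gamma^{-1/2}$ the roots of
$$s^2+h(1-\varrho(M))s+1=0$$
are unstable eigenvalues of $B_h$. The matrix $hM$ is diagonally similar to the matrix with ones on the superdiagonal and entries $h^{i-j-1}$ for $j<i$. Hence $h\varrho(M)\to2\cos(\pi/n)>0$ as $h\to0$, and $B_0$ also has an eigenvalue with positive real part.

Fix $h_0\in[0,\underline\gamma^{-1/2}]$. Choose $\kappa>0$ so that $B_{h_0}-\kappa I$ has an unstable eigenvalue and none on the imaginary axis. Lyapunov equations on its stable and unstable subspaces give a symmetric $Q$, with a positive eigenvalue, such that
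$$Q(B_h-\kappa I)+(B_h-\kappa I)^TQ\ge I$$
for $h$ near $h_0$. For $W=Y^TQY-Kr^2$, (11) gives
$$W'-2\kappa W\ge|Y|^2-2|Q\mathbf e_m||Y||r|+2\kappa Kr^2-O(k^{-1/2})|(Y,r)|^2.$$
The right side is nonnegative if first $K$ and then $k$ are large. A variation with $W(0)>0$ therefore grows exponentially. Finitely many such neighborhoods cover the range of $h$, which proves (b).

*Step 3: proof of (a).* Write $z=\zeta/k$. Equations (5) and (6) become
$$
\begin{aligned}
\zeta_i&=e_i+k^{-1}\big(-\dot\zeta_i-b_{i-1}\zeta_{i-1}+b_i\zeta_{i+1}-\gamma b_i\dot a_{i+1}\big),\\
a_{i+1}&=\big(\dot a_i-\zeta_i-k^{-1}b_{i-1}\zeta_{i-1}-f_i-\hat d_i\big)/b_i-k^{-1}\gamma\dot a_{i+1},
\end{aligned}
$$
with $f_i,b_i$ evaluated at $x=a+\zeta/k$. These equations have a formal power series solution in $1/k$. At each order, the first line determines the coefficient of $\zeta$ from lower orders. The second then determines those of $a_2,\dots,a_n$ in turn. Each derivative of $\hat d$ is an average of the same derivative of $d$. Thus all coefficients and their time derivatives are bounded, uniformly in $\epsilon>0$ and $\gamma\in J$.

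Write (5) as $\dot X=\mathcal F(t,X)$, and let $X_N$ be the curve obtained by truncating the series at order $N$. There is an integer $l\ge n$, depending only on $n$, with two properties. First, $\dot X_N-\mathcal F(t,X_N)=O(k^{l-N})$. Second, the first two state derivatives of $\mathcal F$ are $O(k^l)$ within unit distance of $X_N$. Take $N=5l+2$.

Along $X_N$ the quantities $x,\dot x,a,\alpha$ are bounded, so the linearization along $X_N$ has the form (11). By Lemma 3, its unperturbed matrices form a compact Hurwitz family for $\gamma\in J$. For large $k$, its transition matrix in the original variables is therefore bounded by $Ck^le^{-(t-t')}$.

Let $X(0)=X_N(0)$ and $E(t)=\sup_{[0,t]}|X-X_N|$. While $E\le1$, variation of constants gives
$$E\le Ck^{2l}(k^{-N}+E^2).$$
By continuity, $E\le Ck^{-3l-2}$ for all time when $k$ is large. It follows that $X$ and $\dot X$ are bounded uniformly in the parameters, so $\alpha_i-a_i=\mu\dot a_i=O(\mu)$. Also $z=e/k+O(k^{-2})$, where $|e|\le C\epsilon$ and $1/k\le C\mu$. Finally, (11) holds along $X$ itself and gives local exponential stability. $\diamond$

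**Remark 1:** It is suggested in [8] that the error can be reduced by raising $k$ at fixed $\mu$. For small $\mu$, Theorem 1 shows that this is possible only up to $k\approx\gamma_n/\mu$, whatever the plant and the observer gain.

### B. Global Performance Recovery With the Disturbance Observer

We now allow arbitrary initial states, rate bounded signals and arbitrarily small $\gamma$. This requires estimates that are uniform as $\gamma\to0$. Let $G_{ij}$ and $H_{ij}$ be the transfer functions of (7) from $g_j$ and from $e_j$ to $x_i$. Put $\rho=1+|D|$, and let $o(1)$ denote quantities that tend to zero uniformly as $\gamma+1/k\to0$.

*Lemma 4:* Fix $0<\bar\gamma<\gamma_n$ and constants $b_i>0$. There are $k_0,C$ and $\lambda\in(0,\frac12]$ such that, for $k\ge k_0$ and $0<\gamma\le\bar\gamma$, system (7) has no eigenvalue in $\mathbb H=\{\operatorname{Re}s\ge-\lambda\}$. On $\mathbb H$ we have $\rho\le C\min(1/\gamma,|1+s|)$ and
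$$
|H_{ij}|\le\frac{C\rho^{i-j}}{|1+s|},\qquad
|G_{ij}|\le\begin{cases}C\gamma\rho^{i-j},&i\le j,\\ C\rho^{i-j-1},&i>j.\end{cases}\tag{12}
$$
Moreover, with $\Gamma=-\imath^{m-2}(1+\imath)^{-m}$ and $s\in\mathbb H$,
$$
\begin{aligned}
G_{1m}(s)&=\gamma\big(s(s+1)^{-m}+o(1)\big) &&\text{if }|s|\le1,\\
G_{m1}(s)&=\gamma^{2-m}\big(\Gamma+o(1)\big) &&\text{if }|s-\imath/\gamma|\le2.
\end{aligned}\tag{13}
$$

**Proof:** Since $\gamma<\gamma_n\le1$, on $\operatorname{Re}s\ge-\frac12$ we have
$$|F|\le2,\qquad|\gamma D|\le3,\qquad|D|\le2|s|,\qquad1+|s|\le5|1+s|.$$
These give the bound on $\rho$. With $\Theta=\operatorname{diag}(\rho^i)$, they also give
$$\frac{\Theta^{-1}P\Theta}{s+1}=I-\frac{\rho}{s+1}S+O\big(k^{-2}+\min(\gamma,1/|s|)\big).$$
Since $S$ is nilpotent, $I-\rho S/(s+1)$ has a uniformly bounded inverse. So does the left side when $k$ is large and either $\gamma\le\gamma_0$ or $|s|\ge1/\gamma_0$, for a small constant $\gamma_0$.

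The remaining pairs $(\gamma,s)$ lie in a compact set with $\gamma\ge\gamma_0$. On that set, $P$ is invertible when $\Sigma=0$ and $\operatorname{Re}s\ge0$, by Lemma 3. By continuity it is uniformly invertible there for large $k$ and $\operatorname{Re}s\ge-\lambda$, with $\lambda$ small. Hence, throughout $\mathbb H$,
$$|(P^{-1})_{ij}|\le\frac{C\rho^{i-j}}{|1+s|},\qquad|(\gamma P^{-1}\mathcal D)_{ij}|\le C\gamma\rho^{i-j}.$$
Equation (8) and $x_i=z_i+a_i$ now give (12).

Next, $G_{1m}=\gamma D(P^{-1})_{1m}$, and $P\to(s+1)I-S$ for $|s|\le1$. This is the first line of (13). If $g_1$ is the only input, then $sx_m=a_n+z_n$ and $z_n=-\sigma_nz_m/(s+1)$. By (8),
$$sG_{m1}=-FD^{m-1}+O(\gamma\rho^{m-1}).$$
Letting $\gamma s\to\imath$ gives the second line. $\diamond$

To state the main result, define
$$\Lambda=\mu^{n-4}k^{n-2},\qquad \mathcal E=\frac{\mu+\epsilon}{k}+\frac{\mu^{5-n}}{k^{n-2}}.$$

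**Theorem 2:** Fix $n\ge3$, $L>0$, constants $b_i>0$ and $0<\bar\gamma<\gamma_n$. There are positive constants $k_0,\lambda,K_1,K_2,C_1,C_2$, depending only on these data, such that the following statements hold for all $k\ge k_0$, $0<\mu k\le\bar\gamma$, $\epsilon>0$ and $c>0$.

**(a)** If $\Lambda\ge K_1$, then under Assumptions 2 and 3 the closed loop (5) is globally contracting with rate $\lambda k$. For all initial states of the plant, filters and observer,
$$\limsup_{t\to\infty}|x_1-x_d|\le C_1c\,\mathcal E.\tag{14}$$
For $n\le4$ the condition $\Lambda\ge K_1$ is automatic.

**(b)** If $\Lambda\ge K_1$, some plant and signals satisfying Assumptions 2 and 3 give
$$\limsup_{t\to\infty}|x_1-x_d|\ge C_2c\,\mathcal E.$$

**(c)** If $n\ge5$ and $\Lambda\le K_2$, some plant and periodic disturbance satisfying Assumptions 2 and 3, with $x_d=0$, give a periodic solution with a positive Floquet exponent. That closed loop is not contracting.

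**Proof:** We work with (7), and put $\eta=k\epsilon$ and $c'=c/k^2$. In normalized variables, Assumptions 2 and 3 read
$$\Big|\frac{\partial f_i}{\partial x_j}\Big|\le\frac{\beta_iL}{\beta_jk^{i-j+1}},\qquad|\dot x_d|\le kc',\qquad|\ddot x_d|\le c',\qquad|\dot d_i|\le\beta_ik^{1-i}c'.\tag{15}$$
Also
$$\Lambda=k^2\gamma^{4-n}\gamma^{2(n-4)}=k^2\gamma^{n-4},\qquad c\,\mathcal E=c'\big(\gamma+\eta+\gamma^{5-n}/k\big).$$
In particular $\Lambda\ge k^2$ for $n\le4$. The closed loop is globally Lipschitz, so its solutions exist for all $t\ge0$.

*Step 1: a small gain estimate.* Let $\Delta X$ solve the linear system (7) on $[t_0,T]$. Suppose its input $g$ contains a part $\phi$ with
$$|\phi_j|\le\frac Ck\sum_{l\le j}|\Delta x_l|.\tag{16}$$
Let $r_i$ bound the norm of the contribution to $\Delta x_i$ from the initial state and all remaining inputs. With maxima over $i\le m$, set
$$U=\max\|\Delta x_i\|,\qquad V=\max\gamma^{i-1}\|\Delta x_i\|,$$
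and define $U_0,V_0$ in the same way from the $r_i$.

By (12) and Lemma 1, the gain of $G_{ij}$ is at most $C\gamma^{1-(i-j)_+}$. For $l\le j$ we have $\gamma^{-(i-j)_+}\le1+\gamma^{l-i}$. Hence, with $\nu=C\gamma/k$,
$$\|\Delta x_i\|\le r_i+\nu(U+\gamma^{1-i}V).$$
Take $k_0$ so large that $\nu\le\frac12$. Then
$$V\le2V_0+2\nu U,\qquad U\le2U_0+2\nu\gamma^{2-n}V.$$
Since $\nu^2\gamma^{2-n}=C/\Lambda$, we can choose $K_1$ to make this quantity at most $\frac18$. It follows that
$$V\le4V_0+8\nu U_0.\tag{17}$$

*Step 2: contraction.* The difference of two closed loop solutions solves (7), and its only input is the difference of the $f_j$. This input satisfies (16). By Lemma 4, we can take
$$r_i=Ke^{-\lambda(T-t_0)}|\Delta X(t_0)|,$$
where $K$ may depend on $k$ and $\mu$. By (17), $\|\phi\|$ has a bound of the same form. So does $\|\Delta X\|$, because (7) has no eigenvalue in $\mathbb H$. Evaluation at $T$ gives contraction, with rate $\lambda k$ in the original time.

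*Step 3: the bound (14).* By (4), there is $t_0$ after which
$$|e|\le C\eta c',\qquad|\dot e|+|\dot{\hat d}|\le Cc'.$$
Write $g_i=g_i(t,x)$. By (15), $|\partial g_i/\partial x_j|\le C/k$ and $|\partial g_i/\partial t|\le Cc'$ for $t\ge t_0$.

Fix $T>t_0$ and freeze the time dependence of $g$ and $e$ at $T$. The frozen system has an equilibrium $X^*$, given recursively by
$$z^*=P(0)^{-1}e(T),\qquad x_1^*=z_1^*,\qquad x_{i+1}^*=-g_i(T,x^*)-e_i(T),\qquad a^*=x^*-z^*.$$
Thus $|x_1^*|\le C\eta c'$. The difference $\Delta X=X-X^*$ solves (7) with $\phi+v$ in place of $g$ and $w$ in place of $e$, where
$$\phi=g(t,x)-g(t,x^*),\qquad v=g(t,x^*)-g(T,x^*),\qquad w=e(t)-e(T).$$
Here $\phi$ satisfies (16). Both $v$ and $w$ vanish at $T$ and have derivatives bounded by $Cc'$. Therefore
$$\|v\|+\|\dot v\|+\|w\|+\|\dot w\|\le Cc',\qquad\|w\|\le C\eta c'.$$

We estimate the response to $v$ and $w$ in two ways. For $\Delta x_1$, (12) and Lemma 1 directly give $C(\gamma+\eta)c'$. For any $i\le m$, write $v=(1+s)^{-1}(v+\dot v)$ up to an initial value term, and likewise for $w$. Then apply Lemma 1 with
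$$\frac{|G_{ij}|+|H_{ij}|}{|1+s|}\le C\rho^{(i-3)_+}\le C\gamma^{-(i-3)_+}.$$
The initial values of $\Delta X,v,w$ grow at most linearly in $T$. Their contributions to the norms are thus bounded by some $\theta_T=O(Te^{-\lambda T})$. We obtain
$$V_0\le C(\gamma+\eta)c'+\theta_T,\qquad U_0\le C\gamma^{-(n-4)_+}c'+\theta_T.$$
Now $|x_1(T)|\le|x_1^*|+V$. Using (17) and letting $T\to\infty$ gives
$$\limsup_{T\to\infty}|x_1(T)|\le Cc'\big(\gamma+\eta+\gamma^{1-(n-4)_+}/k\big)\le Cc\,\mathcal E.$$
This proves (a).

*Step 4: proof of (b).* Take $f=0$, $x_d=0$, $d_1=c't$ and all other disturbances zero. There is a solution with constant $z$, $e_1=\eta c'$, $\dot a_2=-c'$ and $\dot a_i=0$ for $i\ge3$. It satisfies
$$(I-S+\Sigma)z=\big((\gamma+\eta)c',0,\dots,0\big)^T.$$
For large $k$ this gives $|x_1|\ge(\gamma+\eta)c'/2$. That proves (b) if $n\le4$, or if $\gamma$ exceeds any fixed positive constant. It remains to produce an error of order $c'\gamma^{5-n}/k$ when $n\ge5$ and $\gamma$ is small.

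Let $\omega=\lceil1/\gamma\rceil\ge3$, $\vartheta=\arg\Gamma$, $A=\gamma c'/5$ and $B=|\Gamma|A\gamma^{2-m}$. Take $d=\hat d=0$, and choose a periodic reference with
$$g_1=-\dot x_d=A(1+\cos t)\cos\omega t.$$
Let the only nonzero drift term be
$$f_m(x_m)=\frac Lk\Big(\sqrt{x_m^2+\gamma^2B^2}-\gamma B\Big).$$
These data satisfy (15). By (a), an iterate of the period map is a contraction, so there is a $2\pi$-periodic solution. It satisfies $x_m=G_{m1}g_1+G_{mm}f_m(x_m)$.

The input $g_1$ contains only the frequencies $\omega$ and $\omega\pm1$. The peak gain of $G_{mm}$ is $O(\gamma)$, and $|f_m|\le L|x_m|/k$. Hence (13) gives, uniformly in $t$,
$$
\begin{aligned}
x_m&=B\big[(1+\cos t)\cos(\omega t+\vartheta)+o(1)\big],\\
f_m&=\frac{LB}{k}\big[(1+\cos t)\,|\cos(\omega t+\vartheta)|+o(1)\big].
\end{aligned}
$$
The Fourier coefficient of $f_m$ at $e^{\imath t}$ is $(LB/k)(1/\pi+o(1))$, and that of $g_1$ is zero. The corresponding coefficient of $x_1$ is obtained on multiplying by $G_{1m}(\imath)$, whose modulus is $\gamma(2^{-m/2}+o(1))$. Therefore
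$$\max_t|x_1|\ge\frac{\gamma B}{Ck}\ge\frac{c'\gamma^{5-n}}{Ck}.$$
The larger of the errors in the two examples proves (b).

*Step 5: an unstable linear system.* Let $n\ge5$, and keep $\omega$ and $\vartheta$ as above. Put
$$K_0=2^{m+2}/|\Gamma|,\qquad\ell=\sqrt{K_0\gamma^{n-4}},\qquad K_2=L^2/(4K_0).$$
The condition $\Lambda\le K_2$ gives $2\ell\le L/k$, and it forces $\gamma\to0$ as $k\to\infty$. We show that (7) is unstable with $e=0$ and with the only nonzero inputs
$$g_1=p(t)x_1,\qquad g_m=q(t)x_m,\qquad p=\ell\cos\omega t,\qquad q=\ell\cos(\omega t+\vartheta).\tag{18}$$

Work in the real $L^2$ space of $2\pi/\omega$-periodic functions, with normalized measure. Let $\Pi$ be the projection onto constants. For $s\in[0,1]$, let $G^s_{ij}$ multiply the $l$th Fourier coefficient by $G_{ij}(s+\imath l\omega)$. By (12), $G^s_{11}$ and $G^s_{mm}$ have norm $O(\gamma)$. Eliminating $x_m$ shows that (7), (18) has a solution with $x_1=e^{st}y(t)$ whenever $y=T_sy$, where
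$$T_s=G^s_{11}p+G^s_{1m}\,q\,(I-G^s_{mm}q)^{-1}G^s_{m1}\,p.$$
This operator is norm continuous in $s$.

On the nonzero harmonics $\rho\ge1/(2\gamma)$, so $|G_{1m}|\le C\gamma^m$ there. Together with (13), this gives
$$G^s_{1m}=\gamma\big(s(s+1)^{-m}\Pi+o(1)\big)$$
in operator norm. Furthermore, $G^s_{m1}$ has norm $O(\gamma^{2-m})$, and $\ell^2\gamma^{3-m}=K_0$. Hence $T_s$ is uniformly bounded, and
$$T_s=\frac{\gamma s}{(s+1)^m}\,\Pi\,q\,G^s_{m1}\,p+o(1).$$
In particular $(I-\Pi)T_s=o(1)$. The equation $v_s=(I-\Pi)T_s(1+v_s)$ therefore has a unique solution, which is $o(1)$, has zero mean and is continuous in $s$. By (13),
$$\Pi T_s(1+v_s)=\frac{K_0|\Gamma|}{2}\,\frac{s}{(s+1)^m}+o(1).$$
This real number is $o(1)$ at $s=0$ and $2+o(1)$ at $s=1$. For large $k$ it equals $1$ at some $s\in(0,1)$. Then $y=1+v_s$ is a nonzero fixed point of $T_s$, and $s$ is a positive Floquet exponent.

*Step 6: realization by a plant.* Choose a smooth $\psi$ with $|\psi|\le2$ and $\psi(y)=y$ on $[-1,1]$. For an amplitude $A>0$, set
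$$f_j(x_j)=\ell\int_0^{x_j}\psi(y/A)\,dy\qquad(j=1,m),$$
and let the other $f_j$ vanish. Assumption 2 holds because $2\ell\le L/k$. Take $x_d=0$ and prescribe
$$x_1=A\cos\omega t,\qquad x_m=A\cos(\omega t+\vartheta),\qquad x_i=0\ \text{ for all other } i\le n.$$

For $i\le m$, define $d_i=\dot x_i-x_{i+1}-f_i$. Let $\hat d_1,\dots,\hat d_m$, and then $a_2,\dots,a_n$, be the periodic solutions of their stable scalar equations. Define $e_n$ by the last line of (7).

The signals $e_1,\dots,e_m$ have zero mean. Averaging the normalized form of (6) therefore gives $\Pi z_{i+1}=\Pi z_i+\sigma_i\Pi z_{i-1}$ for $i\le m$. Since $\Pi z_1=0$, all $z_i$ have zero mean, and so does $e_n$. Thus
$$\hat d_n=\eta^{-1}\int_0^te_n,\qquad d_n=\hat d_n+e_n$$
are periodic and satisfy the observer equation.

We have constructed a periodic closed loop solution. Its disturbance is proportional to $A$, so Assumption 3 holds for small $A$. Along it $f_1'=p$ and $f_m'=q$, so its variational equation is (7), (18). This proves (c). $\diamond$

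**Parameter Selection:** Under Assumptions 2 and 3, a large gain $k$ should be paired with a filter parameter satisfying
$$\mu k\le\bar\gamma<\gamma_n,\qquad\mu^{n-4}k^{n-2}\ge K_1.$$
Suppose that a sufficiently small $\mu$ is prescribed. The choice $k=\bar\gamma/\mu$ meets both conditions for every $n$, and gives a tracking error $O(c\mu(\mu+\epsilon))$ from all initial states. This is $O(c\mu^2)$ when $\epsilon\le\mu$, and $O(c\mu)$ when the observer gain is fixed. Since $\mathcal E\ge\mu/k\ge\mu^2$, no parameters in this region improve on the order $\mu^2$.

**Remark 2:** The second term of $\mathcal E$ has no counterpart in [8]. The filters amplify a small fast signal, and a later nonlinearity rectifies it into a slow one that reaches the output. By Theorem 2(b), for $n\ge5$ no bound $Cc(\mu+\epsilon)/k$ holds uniformly over the class, even when the loop is contracting.

**Remark 3:** The plants in Theorem 2(b) and (c) depend on the design parameters, so these are worst case statements over the class. The overshoot in the contraction estimate may depend on $k$ and $\mu$. The global bound (14) concerns the tracking error, while the local bound of Theorem 1(a) covers all of $z$.

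## V. Examples

For $n=3$, the eigenvalues of $M$ are $\pm\sqrt\gamma$, and the quadratic factors in (10) are
$$\gamma s^2+(1\mp\sqrt\gamma)s+1.$$
One mode loses its damping at $\mu k=1$. The motor driven manipulator of [8] has order three and satisfies Assumption 2. For large $k$, it is therefore globally contracting when $\mu k\le\bar\gamma<1$, and it is not contracting when $\mu k\ge\underline\gamma>1$.

The table lists the conclusions for low orders, under Assumptions 2 and 3 and for large $k$.

| $n$ | Upper limit $\gamma_n$ on $\mu k$ | Order of the lower limit on $\mu$ | Order of the worst error |
|---|---|---|---|
| 3 | $1$ | none | $(\mu+\epsilon)/k$ |
| 4 | $1/3$ | none | $(\mu+\epsilon)/k$ |
| 5 | $3-2\sqrt2$ | $k^{-3}$ | $(\mu+\epsilon)/k+k^{-3}$ |
| 6 | $1-2/\sqrt5$ | $k^{-2}$ | $(\mu+\epsilon)/k+1/(\mu k^4)$ |

For $n=6$ and $\epsilon=\mu$, the best filter parameter has order $k^{-3/2}$. Much faster filters increase the worst case error before they destroy contraction.

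## VI. Conclusion

We have analyzed disturbance observer based DSC with a large common linear gain, and obtained error bounds that need no assumption on the rates of the virtual controls. For smooth plants with smooth bounded signals, the threshold for local recovery is $\mu k=\tan^2\frac{\pi}{2(n-1)}$. For Lipschitz plants with constant input coefficients and rate bounded signals, we also determined the lower limit on $\mu$ for global contraction and the worst steady state tracking error, both up to constant factors. Moderate gains, nonlinear tuning functions, the behavior at the threshold and numerical values of the constants are not covered here.
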